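# The Optimal Exponent of Avoidable Delay Violations in 5G Systems with Parallel HARQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent analyses of the delay violation probability (DVP) of 5G hybrid automatic repeat request (HARQ) consider one scheduler, which serves retransmissions first. We determine how far any scheduler can reduce the DVP. The model has Bernoulli arrivals, parallel HARQ processes, a round-trip time of $R$ slots, periodic control signaling, and retransmission only after negative feedback. We assume that the load is stable and that $H\ge2$ attempts fit into the delay target, with $k$ slots to spare. The DVP is then a decoding floor plus an avoidable excess. For large $k$, the smallest achievable excess is

$$e^{O(\sqrt k\log k)}\max_{1\le j\le H}K_j^{R}\,\theta_j^{-ck},$$

where $c$ is the fraction of data slots and $K_j,\theta_j$ are given by explicit scalar equations. The estimate is uniform in the round-trip time and the signaling period. It follows from a lower bound that holds at every $k$ and from a least-laxity scheduler that attains its exponent. When $k$ is large and at most a fixed multiple of $R$, we also prove that retransmission priority misses the optimum by a factor exponential in $k$.

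## I. Introduction

Ultra-reliable low-latency services require almost every packet to be delivered by a deadline. Their performance is measured by the delay violation probability (DVP), the fraction of packets that miss it. In 5G, reliability comes largely from hybrid automatic repeat request (HARQ). Each retransmission costs a round-trip time (RTT), during which parallel HARQ processes use the link for other packets.

Seo et al. [1] propose a DVP upper bound for such a link that accounts for queueing, decoding, feedback and periodic control signaling (CS). Their transmitter always prefers a retransmission to a new packet. Two questions remain: how small can the DVP of this link be, and does that service order achieve the minimum?

Some violations are unavoidable. If only $H$ attempts fit into the target, a packet that fails all of them is lost under any scheduler. The other violations arise when attempts compete for slots. They are governed by the *slack* $k$, the time left after $H$ back-to-back attempts. When the target, rather than the attempt limit, determines $H$, the slack is shorter than one RTT. We therefore need results that hold for any ratio of slack to RTT.

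### A. Related Work

One group of studies evaluates a given protocol. The analyses in [1], [2] take the waiting time from a queue with immediate feedback and add a service time that includes the RTT. Badia, Rossi and Zorzi [3] treat selective-repeat ARQ exactly, with a Markov chain that records every slot of the round trip. Akin and Fidler [4] derive HARQ delay bounds from effective capacity. Yi et al. [5] configure proactive repetitions offline for periodic flows. These works do not bound the DVP from below over all schedulers.

A second group concerns optimal scheduling. The closest optimality result we know is due to Stolyar [6]: largest-weighted-delay-first maximizes the decay rate of end-to-end delay in a multiclass network. There the network is fixed while the target grows, so a feedback latency comparable to the target is not covered. Giving each stage of a job its own deadline is also an established idea, for unit tasks with precedence constraints [7], pipelined processors [8] and packet networks [9]. Our scheduler applies it to HARQ attempts. Its analysis starts from Graham's observation [10] that an unfinished job must be making progress whenever a list scheduler idles.

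A third group studies queues with many sources [11], [12], where overflow is attributed to the most likely overloaded interval. Our lower bound has this form, with the $R$ residue classes of time acting as sources. The constant $K_H$ corresponds to the intercept identified by Botvich and Duffield [11]. Those results do not give a matching scheduler here, because postponing an attempt also postpones its retransmissions.

### B. Contributions

We assume a stable load and $H\ge2$, as specified in (3) below.

1. We give an explicit DVP lower bound for every scheduler, buffer size and slack (Theorem 2).
2. We construct a scheduler that attains the exponent of this bound for large $k$, uniformly in the RTT and the CS period (Theorem 4). The optimal exponent of the avoidable DVP is piecewise linear in $(k,R)$, with at most $H$ pieces.
3. For large $k$ with $k/R$ bounded, we prove that retransmission priority is exponentially worse, even if it discards stale packets and useless attempts (Theorem 5). In that regime, no refinement of the analysis in [1] can reach the optimum without changing the service order.

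Section II describes the model, and Section III states the results. Section IV evaluates them in an example, and Section V concludes. The proofs are in the appendices.

**Table I. Main notation.**

| Notation | Description |
|---|---|
| $f$, $p_m$ | Arrival probability; error probability of attempt $m$ |
| $\xi$, $c=1-1/\xi$ | CS period; fraction of data slots |
| $R$ | RTT, in slots |
| $M$, $H$ | Attempt limit; attempts that fit into the target |
| $k$ | Slack, in slots |
| $\varepsilon$, $\Delta$ | Decoding floor; excess DVP |

## II. System Model

We use the link model of [1] and leave the scheduler free. The system starts empty in slot 1. Every $\xi$-th slot is blocked by CS, where $\xi\in\{2,3,\dots,\infty\}$. Each remaining *data slot* can carry one attempt. With $c=1-1/\xi$,

$$\text{any $n$ consecutive slots contain $\lfloor cn\rfloor$ or $\lceil cn\rceil$ data slots.}\tag{1}$$

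In each slot, independently, a packet arrives with probability $f\in(0,1)$ and may be sent at once. Its attempt $m$ fails with probability $p_m$, where $1>p_1\ge p_2\ge\cdots$. We draw these outcomes independently and in advance. The arrival indicator and the outcomes form the *mark* of the arrival slot.

The decoding and feedback delays $\tau_{\rm d},\tau_{\rm f}$ give an integer RTT $R=1+\tau_{\rm d}+\tau_{\rm f}$. A packet sent in slot $s$ may be sent again only if that attempt failed, and only from slot $s+R$ on. At most $M\le\infty$ attempts are allowed. The number of HARQ processes is unrestricted.

For a target of $\bar d$ slots, let $D=\lfloor\bar d-1-\tau_{\rm d}\rfloor$. A packet arriving in slot $a$ is on time if a successful attempt is sent by slot $a+D$. Otherwise it is *late*, which includes being dropped. Define

$$H=\min\{M,\lfloor D/R\rfloor+1\},\qquad k=D-(H-1)R.\tag{2}$$

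Thus $H$ is the attempt budget $M^{\rm noCS}_{\bar d}$ of [1]. Throughout, we assume

$$H\ge2,\qquad p_{H-1}>0,\qquad \rho:=f\sum_{m=1}^{H}p_1\cdots p_{m-1}<c.\tag{3}$$

A *scheduler* decides what to send from the arrivals, the outcomes of earlier attempts and independent randomness. It may idle, reorder and drop packets. Its DVP is

$$\mathcal D=\limsup_{N\to\infty}\frac{\mathbb E[\text{number of late packets arriving in slots }1,\dots,N]}{fN}.$$

A packet is *recoverable* if one of its first $H$ outcomes is a success. All other packets are late, which gives the floor $\varepsilon=p_1\cdots p_H$. We study the *excess* $\Delta=\mathcal D-\varepsilon$, the fraction of packets that are recoverable but late.

Unless stated otherwise, constants, including $C$, $k_0$ and those in $O(\cdot)$, depend only on $f,H,p_1,\dots,p_{H-1}$. They do not depend on $R,\xi,k$ or $p_H$. In particular, the floor may be arbitrarily small.

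## III. Optimal DVP of Parallel HARQ

### A. Nominal load

Let $Y_a=0$ if no packet arrives in slot $a$. Otherwise, let $Y_a$ be the index of the packet's first success, capped at $H$. Write $Y$ for a generic copy, $G(x)=\mathbb E x^Y$ and $\pi_m=\mathbb P(Y\ge m)$. Note that $\mathbb EY=\rho$.

Attempt $m\le Y_a$ has *nominal slot* $a+(m-1)R$, in which it would be sent if the packet never waited. Let $L(I)$ count the attempts with nominal slot in $I$. For all intervals $I$ of $n$ slots that start after slot $HR$, this count has the same law. We denote a variable with that law by $S_n$.

For integers $j,r\ge1$, define

$$g_j(x)=\prod_{m=1}^{H}\frac{\mathbb E\,x^{\min\{(Y-m+1)^+,\,j\}}}{\mathbb E\,x^{\min\{(Y-m)^+,\,j-1\}}},\qquad \Phi_{n,r}(x)=\prod_{u=1}^{n}g_{\lceil u/r\rceil}(x).$$

In particular, $g_1(x)=\prod_{m}(1-\pi_m+\pi_mx)$. Call a finite set of integers *$r$-balanced* if its intersections with the $r$ residue classes modulo $r$ differ in size by at most one.

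**Lemma 1.** *Let $x>1$. Then $g_1(x)<g_2(x)\le g_3(x)\le\cdots$, and $g_j=G$ for $j\ge H$. Every $r$-balanced set $A$ satisfies*

$$\prod_{a\in\mathbb Z}\mathbb E\,x^{|A\cap\{a+ir\,:\,0\le i<Y\}|}\le\Phi_{|A|,r}(x),$$

*with equality for intervals. In particular, $\mathbb E x^{S_n}=\Phi_{n,R}(x)$.*

Since $\rho<c$, we have $g_j(x)\le G(x)<x^c$ just above $x=1$. Also, $g_j(x)\ge g_1(x)\ge f^2p_1x^2$. We may therefore define

$$\theta_j=\min\{x>1:g_j(x)=x^c\},\qquad K_j=\prod_{i=1}^{j-1}\frac{g_i(\theta_j)}{\theta_j^{c}},\qquad \mathcal B=\max_{1\le j\le H}K_j^R\,\theta_j^{-ck}.\tag{4}$$

The ratio $g_i(\theta_j)/\theta_j^c$ is at most 1 for $i<j$ and at least 1 for $i\ge j$. Hence $K_j\le K_1=1$, and

$$\Phi_{n,r}(\theta_j)\,\theta_j^{-cn}\ge K_j^{r},\quad\text{with equality if } j=\min\{\lceil n/r\rceil,H\}.\tag{5}$$

Because $\xi$ is an integer or infinite, there is a smallest $c$ compatible with (3). So there are constants $x_0>1$ and $\gamma>0$ such that, for every admissible $c$,

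$$G(x_0)^{1/c}\le x_0e^{-\gamma},\qquad x_0<\theta_H\le\dots\le\theta_1\le 1/(f^2p_1).\tag{6}$$

Here $x_0<\theta_H$ follows from the convexity of $\log G(e^s)$.

### B. A lower bound for all schedulers

The transmitter cannot tell which packets will need all $H$ attempts. Any attempt delayed more than $k$ slots beyond its nominal slot therefore causes an avoidable violation with probability at least $q=p_1\cdots p_{H-1}(1-p_H)$.

**Theorem 2.** *Under (3), every scheduler, even one that knows all future arrivals, satisfies*

$$\Delta\ge\frac{q}{fHn}\,\mathbb E\big(S_n-\lceil c(n+k)\rceil\big)^+\qquad\text{for every } n\ge1.\tag{7}$$

*Consequently, $\Delta\ge C^{-1}k^{-3/2}\,\mathcal B$ for $k\ge k_0$.*

### C. A scheduler with the optimal exponent

The scheduler serves the attempt with the least time to spare, after reserving a round trip for each retransmission that may follow. It counts time in data slots. Set

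$$r=\lceil cR\rceil,\qquad \kappa=\lfloor c(D+1)\rfloor-1-(H-1)r .$$

Then $ck-H-1\le\kappa\le k$, and we take $k$ large enough that $\kappa\ge0$. Without CS, $r=R$ and $\kappa=k$.

> **Algorithm 1: Least-laxity HARQ.** Times are indices of data slots.
> 1. Assign each packet the first data slot $u$ at or after its arrival. Its attempt $m\le H$ has *label* $u+(m-1)r$.
> 2. Attempt 1 becomes pending in slot $u$. If attempt $m<H$ is sent in slot $s$ and fails, attempt $m+1$ becomes pending in slot $s+r$.
> 3. In each slot, send a pending attempt with the smallest label, if there is one.
> 4. An attempt with label $t$ that is unsent at the end of slot $t+\kappa$ *expires*, and its packet is dropped.

By (1), data slots $s$ and $s+r$ are at least $R$ slots apart, so the algorithm is feasible. Also by (1), data slot $u+(H-1)r+\kappa$ is within the packet's deadline. A recoverable packet is thus late only if one of its attempts expires.

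An expiry need not come from a single overloaded interval, since congestion can return one RTT later as a burst of retransmissions. The next lemma accounts for all such histories. Let $L'(A)$ count the labels in $A$ of attempts $m\le Y_a$, over all packets.

**Lemma 3.** *Suppose that an attempt with label $t$ expires. Then there are intervals $I_0,I_1,\dots$ of data slots, possibly empty, laid out from right to left with exactly $r$ slots between consecutive ones, such that:*

- *$I_0$ is nonempty and ends at $t$;*
- *every slot of every $I_j$ carries an attempt;*
- *the sets $A_j=I_0\cup\dots\cup I_j$ satisfy $L'(A_{j+H})\ge|A_j|+\kappa$ for all $j\ge0$.*

The sets $A_j$ are $r$-balanced. By Lemma 1, spreading an overload across several round trips in this way does not increase its generating function. This leads to the matching bound.

**Theorem 4.** *Under (3), for $k\ge k_0$, Algorithm 1 achieves $\Delta\le e^{C\sqrt k\log k}\,\mathcal B$. Hence the infimum $\Delta^*$ over all schedulers satisfies*

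$$\log\Delta^*=\max_{1\le j\le H}\big\{R\log K_j-ck\log\theta_j\big\}+O(\sqrt k\log k),\tag{8}$$

*uniformly in $R$ and $\xi$.*

For comparison, $\theta_H^{-ck}$ is the classical decay of the waiting-time tail in the immediate-feedback queue with attempt limit $H$. The ratio $g_1/g_2$ is bounded away from 1 on the compact range in (6). So $\theta_H/\theta_1$ and $K_2,\dots,K_H$ are bounded away from 0 and 1, and

$$\mathcal B=\theta_H^{-ck}\,e^{-\Theta(\min\{k,R\})}.$$

Up to the error term in (8), the last factor is the full gain available over the immediate-feedback decay.

### D. Retransmission priority

A *priority scheduler* uses each data slot for the retransmission that has been ready longest. If none is ready, it sends the head of a first-in first-out (FIFO) queue of new packets. This is the rule of [1], with the order among retransmissions made explicit.

We allow any queue capacity $Q_{\max}\in\{1,2,\dots,\infty\}$, with arrivals to a full queue lost, and any attempt limit between $H$ and $M$. We also allow the variant in which a packet that arrived in slot $a$ is removed if it is still queued at the end of slot $a+k$.

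**Theorem 5.** *Assume (3) and fix $\lambda>0$. There are constants $\delta>0$ and $k_1$, which may also depend on $\lambda$, such that for $k_1\le k\le\lambda R$ every priority scheduler satisfies*

$$\Delta\ge e^{2\delta k}\,\mathcal B\ge e^{\delta k}\Delta^*.$$

Appendices A–D contain the proofs.

## IV. Numerical Evaluation

The values below come from the formulas, not from simulation. For $H=2$ and no CS, the equations in (4) are quadratic and give

$$\theta_1=\frac{(1-f)(1-fp_1)}{f^2p_1},\qquad\theta_2=\frac{1-f}{fp_1},\qquad K_2=\rho(2-\rho).$$

Take the default $f=1/3$ of [1] and $p_1=0.1$. Then $\mathcal B=\max\{58^{-k},(539/900)^R\,20^{-k}\}$.

**Table II. Optimal asymptotic reduction of the excess per slot of slack.**

| $k/R$ | $\le0.48$ | $1$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\mathcal B^{-1/k}$ | 58 | 33.4 | 25.8 | 22.7 | 20 |

The immediate-feedback queue gives 20 in every column. The gap is widest when the slack is less than about half an RTT.

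Bound (7) also applies to short targets. Take the default timing of [1], namely $\tau_{\rm d}=\tau_{\rm f}=1/2$ and $\xi=80$, with $M\ge2$.

- For $\bar d=4$ we have $H=2$ and $k=0$. Choosing $n=1$ gives $\Delta\ge fp_1^2(1-p_2)/2\approx1.7\times10^{-3}(1-p_2)$.
- For $\bar d=5$ we have $H=2$ and $k=1$. Choosing $n=2$ gives $\Delta\ge f^3p_1^3(1-p_2)/4\approx9.3\times10^{-6}(1-p_2)$.

At the first target, no scheduler reaches a DVP of $10^{-3}$, even if second attempts never fail.

## V. Conclusion

For a stable link with at least two useful attempts, we determined the optimal exponent of the avoidable DVP for every RTT and CS period. Least-laxity scheduling attains it. Retransmission priority does not when the slack is at most proportional to the RTT.

The exact prefactor remains open between $k^{-3/2}$ and $e^{O(\sqrt k\log k)}$. Theorems 4 and 5 are asymptotic in $k$, so they do not rank the two schedulers at the slacks of a few slots simulated in [1]. Repetition before feedback and coding across packets are outside the model.

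## Appendix A. Proof of Lemma 1

For a finite set $F\subset\mathbb Z$, let $\varphi(F)=\prod_a\mathbb E\,x^{|F\cap[a,a+Y)|}$. Add a point $s$ to the left of $F$. Only the factors with $a=s-m+1$, $1\le m\le H$, change, and

$$\frac{\varphi(F\cup\{s\})}{\varphi(F)}=\prod_{m=1}^H\frac{1-\pi_m+xy_m}{1-\pi_m+y_m},\qquad y_m=\mathbb E\big[x^{|F\cap(s,\,s+Y-m]|};\,Y\ge m\big].$$

Each factor is strictly increasing in $y_m$. If $|F|=j-1$, then

$$y_m\le\mathbb E\big[x^{\min\{Y-m,\,j-1\}};\,Y\ge m\big],$$

with equality for $F=\{s+1,\dots,s+j-1\}$. At these values the product equals $g_j(x)$.

The values are nondecreasing in $j$, so $g_j\le g_{j+1}$. The inequality is strict for $j=1$ because $\mathbb P(Y\ge2)>0$. For $j\ge H$, the product defining $g_j$ telescopes to $G$.

Building $F$ from right to left gives $\varphi(F)\le g_1\cdots g_{|F|}$, with equality for intervals. The product in the lemma splits into one such term for each residue class modulo $r$. If $A$ is $r$-balanced, the $r$ bounds multiply to $\Phi_{|A|,r}(x)$. ∎

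## Appendix B. Proof of Theorem 2

**The explicit bound.** Consider a packet arriving in slot $a$, and put $\nu_m=a+(m-1)R$. Say that it *slips at $m$*, where $m\le H$, if each attempt $i<m$ was sent by slot $\nu_i+k$ and failed, while attempt $m$ is not sent by slot $\nu_m+k$. These events are disjoint.

The packet's outcomes $m,\dots,H$ have no influence until attempt $m$ is sent. They are therefore independent of slipping at $m$. Given that event, the first success has index $H$ with probability $p_m\cdots p_{H-1}(1-p_H)\ge q$. The packet is then recoverable. It is also late, because attempt $H$ cannot be sent before slot $\nu_m+k+1+(H-m)R=a+D+1$. Thus

$$\mathbb P(\text{recoverable and late})\ge q\,\mathbb P(\text{slips}).\tag{9}$$

A packet that never slips sends each attempt $m\le Y_a$ in $[\nu_m,\nu_m+k]$. By (1), for any interval $I$ of $n$ slots, at least $(L(I)-\lceil c(n+k)\rceil)^+$ of the attempts counted by $L(I)$ belong to packets that slip. Each packet accounts for at most $H$ attempts in total. Summing over consecutive disjoint intervals in $(HR,N]$ and applying (9) gives (7).

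**The tilted law.** We evaluate (7) by exponential tilting, as in [13]. Let $j$ attain the maximum in (4), put $x=\theta_j$, and write $\Phi_n=\Phi_{n,R}$. For an interval $I$ of $n$ slots starting after $HR$, define

$$\frac{d\tilde{\mathbb P}}{d\mathbb P}=\frac{x^{L(I)}}{\Phi_n(x)},\qquad \mu_n=\tilde{\mathbb E}L(I)=\frac{x\Phi_n'(x)}{\Phi_n(x)}.\tag{10}$$

The count $L(I)$ is a sum of at most $Hn$ terms in $[0,H]$, each depending on a different mark. The marks therefore remain independent under $\tilde{\mathbb P}$. For $a\in I$, the term of slot $a$ vanishes exactly when no packet arrives. By (6), this has tilted probability bounded away from 0 and 1. So the tilted variance $\sigma^2$ of $L(I)$ lies between $n/C$ and $Cn$.

**Lemma 6.** *For $k\ge1$ and $w\in[ck/2,\,ck+2]$, there is an $n\in[k/C,\,Ck]$ such that*

$$\mu_n\ge cn+w,\qquad \Phi_n(x)\,x^{-\mu_n}\ge C^{-1}x^{ck-w}\,\mathcal B.$$

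*Proof.* The function $s\mapsto\log\Phi_n(e^s)-cns$ is convex. Using (5), (6) and $\Phi_n\le G^n$, we get

$$(\mu_n-cn)\log\frac{x}{x_0}\ \ge\ \log\frac{\Phi_n(x)x^{-cn}}{\Phi_n(x_0)x_0^{-cn}}\ \ge\ R\log K_j+c\gamma n.$$

Since $K_j^R\ge\mathcal B\ge\theta_1^{-ck}$, the right side is at least $c\gamma n-Ck$. Hence the first $n$ with $\mu_n-cn\ge w$ is $O(k)$.

We have $\mu_0=0$, and the increments of $\mu_n$ have the bounded form $xg_i'(x)/g_i(x)$. This first $n$ therefore satisfies $n\ge k/C$ and $\mu_n\le cn+w+C$. The second inequality now follows from (5). ∎

**Completion.** Take $w=ck+2$, so that $\mu_n\ge\lceil c(n+k)\rceil+1$. We use the Berry–Esseen theorem [14]: if independent summands lie within $H$ of their means and have total variance $\sigma^2$, the distribution function of their standardized sum is within $6H/\sigma$ of the standard normal one.

For a sufficiently large constant $h$ and $k\ge k_0$, it gives $\tilde{\mathbb P}(0\le L(I)-\mu_n\le h)\ge1/\sigma$. Therefore

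$$\mathbb E\big(S_n-\lceil c(n+k)\rceil\big)^+\ge\Phi_n(x)\,x^{-\mu_n-h}/\sigma\ge C^{-1}k^{-1/2}\mathcal B.$$

Substituting this and $n\le Ck$ into (7) finishes the proof. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 4

Times in this appendix are indices of data slots, extended to the empty past.

**Proof of Lemma 3.** Call an attempt *urgent* if its label is at most $t$. Call a slot *clear* if no urgent attempt is pending when the scheduler chooses in that slot. Every slot that is not clear carries an urgent attempt.

No slot $i\in[t,t+\kappa]$ is clear. Suppose otherwise. After $i$, the only urgent attempts that become pending are retransmissions, at most one per slot. By induction, each is sent immediately. No urgent attempt would then expire at $t+\kappa$, a contradiction.

Let $i_1<t$ be the last clear slot before $t$. Recursively, let $i_{l+1}$ be the last clear slot at or before $i_l-r$. Define

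$$I_0=(i_1,t],\qquad \Omega_l=(i_l-r,\,i_l],\qquad I_l=(i_{l+1},\,i_l-r]\quad(l\ge1).$$

These sets partition $(-\infty,t]$. No $I_l$ contains a clear slot, which gives the first two properties.

Fix $j$ and let $E=A_j\cup(t,t+\kappa]$. Each of its $|A_j|+\kappa$ slots carries an urgent attempt. It suffices to show that every packet contributes at least as much to $L'(A_{j+H})$ as it sends in $E$.

Consider a packet assigned to slot $u$ whose last attempt in $E$ is attempt $m$, sent in slot $s$. Its attempts $1,\dots,m$ are urgent. Let $h$ be the number of indices $l$ with $u\le i_l<s$.

*At most $m-h$ of its attempts are sent in $E$.* At each of these $h$ clear slots, the packet's next attempt is urgent but not yet pending. Its previous attempt was therefore sent in $\Omega_l$. The sets $\Omega_l$ are disjoint from each other and from $E$. This proves the claim, and also shows that $h\le m-1\le H-1$.

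*At least $m-h$ of its labels lie in $A_{j+H}$.* The first $m$ labels lie in $[u,s]$ and are spaced $r$ apart, so each $\Omega_l$ contains at most one. If $\Omega_l$ contains one, then $i_l\ge u$ and $i_l-r<s$. Since $s\notin\Omega_l$, it follows that $i_l<s$. Thus at least $m-h$ of these labels lie in $\bigcup_l I_l$. Finally, $s>i_{j+1}$ and $h\le H-1$ force $u>i_{j+H}$, so those labels lie in $A_{j+H}$. ∎

**Proof of Theorem 4.** Let $J=\lceil\sqrt k\rceil$ and $b=\lceil C_1k\rceil$. Choose the constant $C_1$ so that

$$x_0^{k}\,e^{-\gamma b/2}\le\theta_1^{-k}\le\mathcal B.\tag{11}$$

*Step 1: generating functions.* Let $A$ be a fixed $r$-balanced union of at most $HJ+1$ intervals, and let $1<x\le\theta_1$. Put

$$F(u)=\log\mathbb E\,x^{|A\cap\{u+ir\,:\,0\le i<Y\}|}.$$

Let $w_u\in\{1,2\}$ be the number of arrival slots assigned to data slot $u$, with the CS pattern extended periodically. By independence, $\log\mathbb E x^{L'(A)}\le\sum_uw_uF(u)$.

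The function $F$ is bounded and depends only on which of $u,u+r,\dots,u+(H-1)r$ lie in $A$. Its support thus splits into $O(J)$ intervals on which it is constant. On an interval of length $\ell$, (1) gives $\sum w_u\le\ell/c+2$. Lemma 1 now yields

$$\mathbb E\,x^{L'(A)}\le e^{O(J)}\,\Phi_{|A|,r}(x)^{1/c}.\tag{12}$$

Fix $t$, suppose that an attempt with label $t$ expires, and take the intervals of Lemma 3. Their positions are determined by their lengths. There are $e^{O(\sqrt k\log k)}$ sequences of at most $HJ+1$ lengths in $\{0,\dots,b\}$. We take a union bound over these sequences in each of two cases.

*Step 2: some $I_j$ with $j\le HJ$ is longer than $b$.* Take the first such $j$. The last $b$ slots of $I_j$ all carry attempts, and each attempt is sent within $\kappa$ slots of its label. So the interval $A$ of length $b+\kappa$ that ends where $I_j$ ends satisfies $L'(A)\ge b$.

This interval is determined by the lengths of $I_0,\dots,I_{j-1}$. For a fixed $A$, Markov's inequality at $x_0$, together with (6), (11) and (12), bounds the probability by

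$$e^{O(J)}x_0^{\kappa}e^{-\gamma b}\le e^{O(J)}\mathcal B.$$

*Step 3: all $I_j$ with $j\le HJ$ have length at most $b$.* The sizes $|A_0|,|A_H|,\dots,|A_{JH}|$ are nondecreasing and lie in $[1,(HJ+1)b]$. Hence some $i<J$ satisfies

$$|A_{iH}|\ge(1-\eta)\,|A_{(i+1)H}|,\qquad \eta=\frac{\log((HJ+1)b)}{J}=O\Big(\frac{\log k}{\sqrt k}\Big).$$

Put $A=A_{(i+1)H}$ and $n=|A|$. Lemma 3 gives $L'(A)\ge(1-\eta)n+\kappa$. The set $A$ is $r$-balanced, because closing its gaps turns it into an interval without changing any residue. We bound the probability of this inequality for a fixed $A$.

If $n\le b$, take $j=\min\{\lceil n/r\rceil,H\}$. Markov's inequality at $\theta_j$, with (12) and the equality in (5), gives the bound

$$e^{O(J)}K_j^{r/c}\,\theta_j^{\eta n-\kappa}\le e^{O(\sqrt k\log k)}K_j^R\,\theta_j^{-ck}\le e^{O(\sqrt k\log k)}\mathcal B.$$

Here we used $K_j\le1$, $r/c\ge R$ and $\kappa\ge ck-H-1$.

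If $n>b$, Markov's inequality at $x_0$ gives the bound $e^{O(J)}e^{-\gamma n}x_0^{\eta n}$. For large $k$, this is at most $e^{O(J)}e^{-\gamma b/2}\le e^{O(J)}\mathcal B$.

*Step 4: conclusion.* For every $t$, an attempt with label $t$ expires with probability at most $e^{O(\sqrt k\log k)}\mathcal B$. At most $2H$ attempts share a label, and every recoverable late packet has an expired attempt. So $\Delta$ is at most $2H/f$ times this bound. Together with Theorem 2, this proves (8). ∎

## Appendix D. Proof of Theorem 5

Call a packet *bad* if its first attempt is not sent within $k$ slots of its arrival, that is, if it slips at 1. We show that a priority scheduler produces a bad packet under an overload exponentially more likely than the one used for Theorem 2. Limits are taken as $k\to\infty$, uniformly in $R\ge k/\lambda$ and $\xi$.

*Step 1: retransmissions wait at most two slots.* The number of retransmissions that become ready in an interval $I$ is at most the number of data slots in $I-R$. By (1), this exceeds the number of data slots in $I$ by at most one. So at most one ready retransmission remains at the end of any slot. It is sent in the next data slot, which is at most two slots later.

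*Step 2: long intervals carry many second attempts.* Call a law *$\beta$-regular* if the marks are independent and each of the following has probability at least $\beta$:

- an arrival in any given slot;
- failure of a first attempt, given the arrival;
- success of any attempt, given the arrival and all earlier failures.

Let $\alpha=\beta^9/8$. We claim that, under such a law, any fixed interval $I$ of $\ell$ slots starting after slot $R$ carries at least $\alpha\ell$ second attempts with probability $1-O(1/\ell)$.

In each slot $s$, reveal its arrival indicator and the outcome of the attempt sent in slot $s-R$, if any. This history determines the scheduler's actions. Remove the last two slots of $I-R$ and cut the rest into $\lfloor(\ell-2)/4\rfloor$ blocks of four slots.

Given the history before a block, the following has probability at least $\beta^8$: a packet arrives in each of its slots, and no retransmission becomes ready in it. The block has at least two data slots, and by Step 1 at most one is used by an earlier retransmission. The block then carries a first attempt.

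Each first attempt is revealed as a failure with conditional probability at least $\beta$. By Step 1, it then produces a second attempt in $I$. Apply Chebyshev's inequality to the two martingales obtained by centering the indicators of blocks with a first attempt and of revealed first-attempt failures. Both have variance $O(\ell)$, which proves the claim.

By (6), the tilt (10) changes the conditional probabilities of each mark by at most a constant factor. So all these tilted laws are $\beta$-regular for one constant $\beta\le\min\{f,p_1,1-p_1\}$, which we now fix.

*Step 3: a smaller overload.* Let $\zeta\in(0,1/4)$ be a constant, chosen in Step 4, and put $\ell=\lceil\zeta k\rceil$. Take $n$ from Lemma 6 with $w=ck-\alpha\ell/2$. Relabel any sufficiently late slot as 0, let $I=[-n,0)$, and let $\tilde{\mathbb P}$ be as in (10). Its relative entropy with respect to $\mathbb P$ is

$$\mathrm{KL}(\tilde{\mathbb P})=\mu_n\log x-\log\Phi_n(x)\le\log\frac1{\mathcal B}-\frac{\alpha\ell}{2}\log x_0+O(1).\tag{13}$$

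By Chebyshev's inequality and Step 2, both of the following hold with $\tilde{\mathbb P}$-probability $1-o(1)$:

- $L(I)\ge c(n+k)-\alpha\ell/2-k^{2/3}$;
- at least $\alpha\ell$ second attempts are sent in $[k-\ell,k)$.

Let $E_1$ be the event that some packet with a nominal slot in $I$ is bad. Suppose that both statements hold and $E_1$ does not. By Step 1, all attempts counted by $L(I)$ are sent in $[-n,k+2H)$. That interval has at most $c(n+k)+2H+1$ data slots. For large $k$, it therefore carries fewer than $\alpha\ell$ other attempts.

Hence some second attempt sent in $[k-\ell,k)$ has its nominal slot in $I$. By Step 1, this implies the event

$$E_2=\{\text{a packet that arrived before slot }{-R}\text{ is first sent in slot }s_0\text{ or later}\},$$

where $s_0=k-\ell-R-2$. For large $k$, we conclude that $\tilde{\mathbb P}(E_1)\ge1/3$ or $\tilde{\mathbb P}(E_2)\ge1/3$.

*Step 4: turning $E_2$ into a bad packet.* Under FIFO, no packet is sent until all earlier arrivals have left the queue. Thus $E_2$ depends only on the marks before slot $-R$.

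Put $\ell'=\lceil2\ell/\alpha\rceil$, and define a law $\hat{\mathbb P}$ with independent marks as follows.

- Before slot $-R$, the marks follow $\tilde{\mathbb P}$.
- In each slot of $[-R,-R+\ell')$, a packet arrives with certainty, and its outcomes have their original law.
- All later marks follow $\mathbb P$.

This law is $\beta$-regular, and $\hat{\mathbb P}(E_2)=\tilde{\mathbb P}(E_2)$.

On $E_2$, if none of the $\ell'$ forced packets is bad, all their first attempts lie in $(s_0,\,k-R+\ell')$. This interval has $\ell'+\ell+1$ slots. By Step 2, with probability $1-o(1)$, more than $2\ell\ge\ell+1$ of them carry second attempts, which leaves fewer than $\ell'$. So if $\tilde{\mathbb P}(E_2)\ge1/3$, some forced packet is bad with $\hat{\mathbb P}$-probability at least $1/4$.

We now compare relative entropies. Under $\tilde{\mathbb P}$, each slot of $I$ has arrival probability at least $fx_0/(1-f+fx_0)>f$. Its mark thus contributes at least a constant $\chi>0$ to $\mathrm{KL}(\tilde{\mathbb P})$. The law $\hat{\mathbb P}$ removes the tilt from $\min\{n,R\}$ of these slots, so

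$$\mathrm{KL}(\hat{\mathbb P})\le\mathrm{KL}(\tilde{\mathbb P})-\chi k\min\{1/C,1/\lambda\}+\ell'\log(1/f).$$

The constants $\chi$, $C$ and $\alpha$ do not depend on $\zeta$. Fix $\zeta$ small enough that $\mathrm{KL}(\hat{\mathbb P})\le\mathrm{KL}(\tilde{\mathbb P})$ for large $k$.

*Step 5: return to the original law.* Let

$$\Sigma=[-R,-R+\ell')\cup\bigcup_{m=0}^{H-1}(I-mR),$$

a set of $O(k)$ slots. Let $E$ be the event that a bad packet arrives in $\Sigma$. Steps 3 and 4 show that $\mathbb Q(E)\ge1/4$ for some $\mathbb Q\in\{\tilde{\mathbb P},\hat{\mathbb P}\}$.

Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P)$ is a sum of $O(k)$ bounded independent terms. By Chebyshev's inequality, it is at most $\mathrm{KL}(\mathbb Q)+O(\sqrt k)$ with probability at least $7/8$. Using (13),

$$\mathbb P(E)\ge\tfrac18\,e^{-\mathrm{KL}(\mathbb Q)-O(\sqrt k)}\ge\mathcal B\exp\Big(\frac{\alpha\zeta k}{2}\log x_0-O(\sqrt k)\Big).\tag{14}$$

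This holds for every sufficiently late origin. Summing over origins counts each bad packet at most $|\Sigma|$ times. By (9), $\Delta$ is at least $q/(f|\Sigma|)$ times the right side of (14).

With $\delta=(\alpha\zeta/8)\log x_0$, this gives $\Delta\ge e^{2\delta k}\mathcal B$ for large $k$. Theorem 4 gives $\Delta^*\le e^{\delta k}\mathcal B$ for large $k$, which is the second inequality. ∎
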